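# The Cost of Dominant Strategies in PAC Learning from Strategic Noisy Annotators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a learner who buys labeled examples from $n$ annotators with independent private noise rates and must meet a PAC bound at every profile of noise rates. Garg et al. (2012) proposed a dominant strategy auction with a single winner and argued that, under a regularity condition, it is nearly as cheap as the optimal Bayesian auction. We determine what is possible without that condition. Let $R$ be the ratio between the values of the best and the worst label in the PAC constraint. First, we show that for every $n\ge2$ the worst-case cost ratio between optimal dominant strategy and optimal Bayesian auctions is exactly $1+\ln R$. For single-winner dominant strategy auctions it is exactly $R$. Next, we show that if labeling costs vary by a factor of at most $\kappa$, the first ratio is $\Theta(\min\{1+\ln R,\ n+\ln\kappa\})$. In the original model it is unbounded, even for two identically distributed annotators. The gap persists when the learner may use any learning algorithm.

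## 1 Background

A classifier can be PAC learned from noisy labels, at the price of a larger sample [Angluin and Laird, 1988]. When labels are purchased, the learner must weigh this price against the higher fees of accurate annotators, whose noise rates may be private. [Garg et al., 2012] modeled the problem as a procurement auction in the framework of [Myerson, 1981]. Their auction buys all examples from one annotator. Their final theorem states that, under a regularity condition, it is dominant strategy incentive compatible (DSIC) and matches the best Bayesian incentive compatible (BIC) auction up to a rounding error.

One might expect regularity to be a mere convenience. Myerson's ironing removes it in ordinary auctions. Moreover, with linear utilities and independent one-dimensional private types, every BIC mechanism has an equivalent DSIC mechanism [Manelli and Vincent, 2010], [Gershkov et al., 2013]. These theorems, however, fix the set of feasible outcomes. A PAC constraint makes that set depend on the private types.

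Related work falls into two groups. (1) The equivalence of BIC and DSIC is known to fail under other changes to the model [Gershkov et al., 2013]. Examples include a buyer's budget [Belloni et al., 2018], costly verification [Hu and Li, 2026], and multiple items [Yao, 2016], where the gap is at most a constant for independent additive bidders [Yao, 2015]. (2) Procurement with private quality has been studied with quality in the buyer's objective [Lopomo et al., 2023], and with statistical tests of the delivered data [Hu et al., 2026]. We know of no earlier separation of BIC from DSIC under a PAC constraint, and of no comparison of their costs without regularity. Our contributions are:

- We show that DSIC costs at most $1+\ln R$ times as much as BIC, and single-winner DSIC at most $R$ times as much. Both factors are exact for every $n\ge 2$ and $R>1$ (Theorems 1 and 2).
- We determine the joint dependence on $n$, $R$ and the cost spread $\kappa$ up to absolute constants (Theorems 3 and 4). In particular, the loss can be $\Omega(n)$ with identical priors and almost constant costs.
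- We show that the factor $1+\ln R$ remains exact, as $\delta\to0$, when the learner may buy any plan from which PAC learning is possible (Theorem 5).

Our upper bounds use the rearrangement argument of [Gutmann et al., 1991] and [Gershkov et al., 2013], which we reproduce as Lemma 3.

## 2 PAC Learning and Annotation Plans

Fix a class of $N$ concepts, where $3\le N<\infty$, and fix $0<\epsilon,\delta<1$. Annotator $i$ labels independent random instances and flips each label independently with probability $\eta_i\in I=[\eta_-,\eta_+]$, where $0\le\eta_-<\eta_+<1/2$. An **annotation plan** $(m_1,\dots,m_n)$ lists how many examples each annotator supplies. We consider PAC constraints of the form

$$\sum_i m_i\psi(\eta_i)\ \ge\ L:=\ln(N/\delta), \tag{1}$$

where $\psi$ is positive, continuous and strictly decreasing on $I$. The **quality range** is $R=\psi(\eta_-)/\psi(\eta_+)$. For the minimum disagreement algorithm, [Garg et al., 2012] use

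$$\psi_{\rm MDA}(\eta)=-\ln\left[1-\epsilon\left(1-e^{-(1-3\eta)/8}\right)\right],\qquad 0<\eta<1/3,$$

and assign positive values separately at $0$ and $1/3$.

Call a plan **learnable** at $(\eta_1,\dots,\eta_n)$ if some algorithm that knows these rates has error above $\epsilon$ with probability less than $\delta$, for every target and every sampling distribution. Learnable plans are asymptotically described by (1) with

$$\psi^*(\eta)=-\ln\left[1-\epsilon\left(1-2\sqrt{\eta(1-\eta)}\right)\right].$$

This is a case of the testing exponent of [Chernoff, 1952]; see [Gao et al., 2016] for its use in crowdsourcing. We include a proof because we need uniformity.

**Lemma 1** *Let $\Psi=\sum_i m_i\psi^*(\eta_i)$. Every plan with $\Psi\ge L$ is learnable. For fixed $N,\epsilon,I$, every learnable plan has $\Psi\ge(1-o(1))L$ as $\delta\to0$, uniformly in the noise rates.*

**Proof:** Apply Markov's inequality to the square root of the likelihood ratio. It shows that a concept with error above $\epsilon$ has likelihood at least that of the target with probability at most $e^{-\Psi}$. A union bound proves the first claim for maximum likelihood.

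Since $N\ge3$, some two concepts disagree at one point and agree at another. Give these points masses $\epsilon'>\epsilon$ and $1-\epsilon'$, and let $P,Q$ be the two laws of the data. Every hypothesis has error above $\epsilon$ for one of the two targets. Hence learnability implies $\sum\min(P,Q)\le2\delta$. By continuity this also holds at $\epsilon'=\epsilon$, where $\sum\sqrt{PQ}=e^{-\Psi}$.

Write $\min(P,Q)=\sqrt{PQ}\,e^{-|Z|/2}$ with $Z=\ln(P/Q)$. Under the product distribution $e^{\Psi}\sqrt{PQ}$, the variable $Z$ is a sum of $\sum_i m_i\le\Psi/\psi^*(\eta_+)$ independent symmetric terms. A term with noise rate $\eta$ has variance at most $\frac{2\epsilon}{1-\epsilon}\sqrt{\eta(1-\eta)}\ln^2\frac{1-\eta}{\eta}$ (zero if $\eta=0$), which is bounded on $I$. Jensen's inequality gives $2\delta\ge\exp(-\Psi-C\sqrt\Psi)$, with $C$ depending only on $\epsilon$ and $I$. Q.E.D.

## 3 Cost of Dominant Strategy Mechanisms

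### 3.1 Procurement Auction Model

A **market** consists of $n\ge2$ annotators with independent noise rates, each with a positive density on $I$, and a common cost $c(\eta)$ per label. The function $c$ is positive, continuously differentiable and strictly decreasing. Its **spread** is $c(\eta_-)/c(\eta_+)$. A mechanism maps reported noise rates to allocations $a_i\ge0$ and payments $p_i$. The utility of annotator $i$ is $p_i-a_ic(\eta_i)$, and every type must have nonnegative expected utility.

We identify a noise rate with its **quality** $q=\psi(\eta)/\psi(\eta_+)\in[1,R]$, so that $c(q)$ is increasing. We measure allocations in units of $L/\psi(\eta_+)$ examples. Let $F_i$ be the distribution function of $q_i$, and let $\alpha_i(q)=\mathbb E\,a_i(q,q_{-i})<\infty$ be the expected allocation. An allocation rule is said to be:

- **feasible** if $\sum_i q_ia_i\ge1$ at every profile, which is constraint (1);
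- **weakly monotone** (WM) if each $a_i$ is non-increasing in $q_i$ for every $q_{-i}$;
- **weakly monotone in expectation** (WME) if each $\alpha_i$ is non-increasing;
- **single-winner** if at most one $a_i$ is positive at each profile.

We use the standard characterization [Myerson, 1981], [Garg et al., 2012, Theorem 2 and (17)]. A rule admits BIC payments iff it is WME, and DSIC payments iff it is WM. In either case, the least expected total payment is

$$\Pi(a)=\sum_i\int\alpha_i\,d\mu_i,\qquad\text{where }\ \mu_i([1,q])=c(q)F_i(q). \tag{2}$$

The density $v_i=d\mu_i/dF_i\ge c$ is the virtual cost. Let $\mathsf B$, $\mathsf D$ and $\mathsf S$ be the infima of $\Pi$ over feasible rules that are, respectively, WME, WM, and single-winner WM. Thus $0<\mathsf B\le\mathsf D\le\mathsf S$. Lower bounds on $\mathsf D$ also apply to randomized mechanisms that are truthful in expectation over their own coins, because their mean allocation is feasible and WM.

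*Remark (integrality):* We allow real allocations. The three optima are proportional to $L$, while requiring whole examples adds at most $nc(\eta_-)$. For WM rules, round up. For WME rules, round up and then buy one more example from $i$ with the probability that makes its expected allocation exactly one example larger than the original. The quantile $F_j(q_j)$ of another annotator can serve as the coin. So all our ratios hold for deterministic integer rules as $\delta\to0$.

*Remark (regularity):* The condition of [Garg et al., 2012] is that $v_i/\psi_{\rm MDA}$ be non-increasing in $\eta$. With positive costs it cannot hold on all of $(0,1/3)$, since $v_i\ge c(1/3)>0$ while $\psi_{\rm MDA}(\eta)\to0$ as $\eta\uparrow1/3$.

### 3.2 Reduction to Finite Markets

A **finite market** has types $1=s_1<\dots<s_M<R$, costs $0\le c_1\le\dots\le c_M$, and independent priors $f_i$, which may give some types probability zero. Rules are defined on all profiles, and $\mathsf B,\mathsf D,\mathsf S$ are defined through (2). With $c_0=F_i(s_0)=0$, we have

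$$\mu_i(s_k)=c_kf_i(s_k)+(c_k-c_{k-1})F_i(s_{k-1}). \tag{3}$$

Put $s_{M+1}=R$. The **cell** $J_k$ is $[s_k,s_{k+1})$, with $R$ included in $J_M$.

**Lemma 2** *Fix $n$, $I$ and $\psi$.*

*(a) Suppose $\mathsf D\le\rho\mathsf B$ in all finite markets with positive probabilities, positive costs and $c_M/c_1\le\kappa$. Then $\mathsf D\le\rho\mathsf B$ in all markets of spread at most $\kappa$.*

*(b) For every finite market there are markets, indexed by $\tau\to0$, such that $\limsup\mathsf B^\tau\le\mathsf B$, $\liminf\mathsf D^\tau\ge\mathsf D$ and $\liminf\mathsf S^\tau\ge\mathsf S$. Identical priors remain identical. If $c_1>0$, the spreads tend to $c_M/c_1$.*

**Proof:** (a) Given a market, take $s_k=R^{(k-1)/M}$, $c_k=c(s_{k+1})$ and $f_i(s_k)=\mathbb P(q_i\in J_k)$. The finite weight (3) then equals $\mu_i(J_k)$. A feasible WM rule of the finite market, applied to reports rounded down, is feasible and WM in the original market and has the same cost.

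Conversely, take a feasible WME rule $a$ of the original market. Average it over each product of cells and multiply by $R^{1/M}$. The resulting finite rule is feasible and WME. Its cost is at most

$$R^{1/M}\sum_{i,k}\alpha_i(s_k)\mu_i(J_k)\le R^{1/M}\Big(\Pi(a)+\sum_i\alpha_i(1)\max_k\mu_i(J_k)\Big),$$

which tends to $\Pi(a)$ as $M\to\infty$.

(b) Let $U_k$ be uniform on the noise rates with quality in $[s_k+\tau,s_k+2\tau]$, and let $U$ be uniform on $I$. Give annotator $i$ the prior $(1-\tau)\sum_kf_i(s_k)U_k+\tau U$. Choose an admissible cost function with values in $(c_k,c_k+\tau]$ on $[s_k+\tau,s_{k+1}]$, and on all of $[s_1,s_2]$ when $k=1$. Then $\mathbb P(q_i\in J_k)\to f_i(s_k)$ and $\mu_i^\tau(J_k)\to\mu_i(s_k)$.

Apply a feasible WME rule of the finite market to reports rounded down. It remains feasible, and its expected allocations $\alpha_i^\tau$ differ from the original $\alpha_i$ by at most some $\gamma=o(1)$. Add $\gamma+\alpha_i(s_k)-\alpha_i^\tau(s_k)\ge0$ to $a_i$ whenever $q_i\in J_k$. This restores WME and proves the claim about $\mathsf B$.

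Now let $a$ be feasible and WM in the $\tau$-market. Truncating, we may assume $a_i\le1$. Draw $\xi_{ik}\sim U_k$ independently for all $i,k$. The finite rule

$$(s_{k_1},\dots,s_{k_n})\mapsto(1+2\tau)\,a(\xi_{1k_1},\dots,\xi_{nk_n})$$

is feasible and WM, and it is single-winner if $a$ is. Its cost, averaged over $\xi$, is $\sum_{i,k}\mu_i(s_k)\bar\alpha_{ik}+o(1)$, where $\bar\alpha_{ik}=\int\alpha_i\,dU_k$.

On $[s_k,s_k+\tau]$ we have $\alpha_i\ge\bar\alpha_{ik}$, and the $\mu_i^\tau$-mass of this interval tends to $(c_k-c_{k-1})F_i(s_{k-1})$. On $[s_k+\tau,s_k+2\tau]$ we have $\mu_i^\tau\ge(1-\tau)c_kf_i(s_k)U_k$. By (3), the averaged cost is therefore at most $\Pi(a)+o(1)$, uniformly in $a$. Q.E.D.

### 3.3 From Bayesian to Dominant Strategy Mechanisms

Consider a finite market with positive probabilities. A **share rule** $w$ assigns to each profile a nonnegative vector $(w_1,\dots,w_n)$ with sum one. We read $w_i$ as the fraction of the PAC constraint met by annotator $i$. Write $W_i(t)=\mathbb E\,w_i(t,q_{-i})$.

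**Lemma 3 [Gershkov et al., 2013]** *Every share rule can be replaced by one with the same functions $W_i$ such that $W_i(t)\ge W_i(t')$ implies $w_i(t,q_{-i})\ge w_i(t',q_{-i})$ for all $q_{-i}$.*

**Proof:** Among share rules with the given $W_i$, minimize $\mathbb E\|w\|^2$. Suppose $W_i(t)\ge W_i(t')$, but $w_i(t,x)<w_i(t',x)$ for some profile $x$ of the others. Then $w_i(t,y)>w_i(t',y)$ for some $y$.

For $z\in\{x,y\}$, let $d_z=w(t',z)-w(t,z)\in\mathbb R^n$. Add $\theta_zd_z/f_i(t)$ to $w(t,z)$ and subtract $\theta_zd_z/f_i(t')$ from $w(t',z)$. For small $\theta_z>0$ this gives a share rule. Averages over $q_i$ are unchanged, so $W_j$ is unchanged for $j\ne i$. The $i$th coordinates of $d_x$ and $d_y$ have opposite signs, so a suitable ratio $\theta_x/\theta_y$ also preserves $W_i$. The first-order change in the objective is $-2\sum_z\theta_zf_{-i}(z)\|d_z\|^2<0$, a contradiction. Q.E.D.

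The functions $W_i$ need not be monotone in quality, so Lemma 3 alone does not give a WM rule. Its role is to let us exchange a maximum and an expectation.

**Algorithm 1 (Monotone Closure)** *Given a share rule, rearrange it as in Lemma 3. With $t$ ranging over types, allocate*

$$\hat a_i(q,q_{-i})=\int_q^\infty\ \max_{q\le t\le s}w_i(t,q_{-i})\ \frac{ds}{s^2}.$$

Lowering $q$ enlarges both the range of integration and the set in the maximum, so $\hat a$ is WM. Taking $t=q$ gives $\hat a_i\ge w_i/q_i$, so $\hat a$ is feasible. By Lemma 3, a type that maximizes $W_i$ on $[q,s]$ attains the maximum for every $q_{-i}$. Hence the expected allocation is

$$\hat\alpha_i(q)=\int_q^\infty\ \max_{q\le t\le s}W_i(t)\ \frac{ds}{s^2}. \tag{4}$$

**Theorem 1** *In every market, $\mathsf D\le(1+\ln R)\,\mathsf B$ and $\mathsf S\le R\,\mathsf B$.*

**Proof:** For the first bound, Lemma 2(a) lets us work in a finite market. Given a feasible WME rule $a$, put $w_i=q_ia_i/\sum_jq_ja_j$. Feasibility gives

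$$W_i(t)\le t\,\alpha_i(t). \tag{5}$$

For $q\le t\le s$, the right side is at most $\min(s,R)\,\alpha_i(q)$. By (4),

$$\hat\alpha_i(q)\le\alpha_i(q)\int_q^\infty\frac{\min(s,R)}{s^2}\,ds=\alpha_i(q)\Big(1+\ln\frac Rq\Big).$$

The first bound now follows from (2).

For the second bound, we use the ironed virtual costs $\bar v_i\ge0$ of [Myerson, 1981]. They are non-decreasing in quality and satisfy $\int\alpha_i\,d\mu_i\ge\mathbb E[\alpha_i\bar v_i]$ for non-increasing $\alpha_i$. Equality holds if $\alpha_i$ depends on $q_i$ only through $\bar v_i$. A feasible rule has $\sum_ia_i\ge1/R$, so $\mathsf B\ge\mathbb E[\min_i\bar v_i]/R$. Now buy one unit from the annotator with the least $\bar v_i$, breaking ties by index. This rule is feasible, WM and single-winner, and it costs $\mathbb E[\min_i\bar v_i]$. Q.E.D.

### 3.4 A Matching Lower Bound

In the next example, annotator 1 wins with probability proportional to its quality. Its expected workload is then constant, which a Bayesian mechanism permits. Under dominant strategies, whatever a good type supplies against a given rival must also be bought from every worse type.

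**Theorem 2** *For every $n\ge2$, $I$ and $\psi$, the supremum over markets of $\mathsf D/\mathsf B$ is $1+\ln R$, and that of $\mathsf S/\mathsf B$ is $R$.*

**Proof:** By Theorem 1 and Lemma 2(b), it suffices to construct finite markets. Choose

$$1<r_1<\dots<r_K<b_K<\dots<b_1<R,\qquad 0<\theta\le\min(1/2,1/R).$$

Put $r_0=0$, $g_k=(r_k-r_{k-1})/r_K$ and $e_k=\theta^{2(K+1-k)}$. The market is as follows.

| Type | Cost | Probability for annotator 1 | Probability for annotator 2 |
|---|---|---|---|
| $1$ | $0$ | $1-\sum_ke_k$ | $0$ |
| $r_k$ | $1$ | $e_k$ | $0$ |
| $b_k$ | $1/(\theta e_k)$ | $0$ | $g_k$ |

Any further annotators have type $b_1$ with probability one. Costs are non-decreasing in quality, and $\sum_ke_k\le2\theta^2$.

*A Bayesian rule.* If $q_2=b_j$ and $q_1\in\{1,r_j,\dots,r_K\}$, buy $1/q_1$ units from annotator 1. At all other profiles, buy one unit from annotator 2. This rule is feasible. For annotator 1,

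$$\alpha_1(1)=1,\qquad\alpha_1(r_k)=\frac{g_1+\dots+g_k}{r_k}=\frac1{r_K},\qquad\alpha_1(b_k)=0.$$

For annotator 2, $\alpha_2=1$ below $b_K$, and $\alpha_2(b_j)=\sum_{k<j}e_k\le2\theta^2e_j$. So the rule is WME. We have $\mu_1(1)=0$ and $\mu_1([1,r_K])=1$. Also, $\mu_2$ vanishes below $b_K$, and $\mu_2(b_j)\le c(b_j)$. Therefore

$$\mathsf B\le1/r_K+2K\theta. \tag{6}$$

*Dominant strategy rules.* Let $a$ be feasible and WM. Abbreviate the profile $(q,b_j,b_1,\dots,b_1)$ to $(q,b_j)$, and choose an index $k(j)\ge j$ for each $j$. In (2), keep only type $r_1$ for annotator 1, whose weight is $\mu_1(r_1)=F_1(r_1)\ge1-2\theta^2$. For the other annotators, use $\mu_i\ge cf_i$ and keep only the profiles $(r_{k(j)},b_j)$. Since $e_{k(j)}c(b_1)\ge e_{k(j)}c(b_j)\ge1/\theta\ge R$, we get

$$\Pi(a)\ge(1-2\theta^2)\sum_jg_j\Big[a_1(r_1,b_j)+R\sum_{i\ge2}a_i(r_{k(j)},b_j)\Big]. \tag{7}$$

Take $k(j)=j$. By WM, $a_1(r_1,b_j)\ge a_1(r_j,b_j)$. Feasibility at $(r_j,b_j)$ then shows that the bracket is at least $1/r_j$. With (6), this gives

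$$\liminf_{\theta\to0}\frac{\mathsf D}{\mathsf B}\ \ge\ r_K\sum_{j=1}^K\frac{g_j}{r_j}=1+\sum_{j=2}^K\frac{r_j-r_{j-1}}{r_j}.$$

The right side tends to $1+\ln R$ as the grid $r_1,\dots,r_K$ becomes dense in $[1,R]$.

*Single-winner rules.* Take $k(j)=K$. If annotator 1 loses at $(r_K,b_j)$, the bracket in (7) is at least $1$. If it wins, WM gives $a_1(r_1,b_j)>0$. It is then the only supplier at $(r_1,b_j)$, so the bracket is at least $1/r_1$. Hence $\liminf_{\theta\to0}\mathsf S/\mathsf B\ge r_K/r_1$, which can be made arbitrarily close to $R$. Q.E.D.

### 3.5 Bounded Cost Spread

The preceding example uses very unequal costs. We now determine the ratio when the spread is bounded. For the upper bound, we apply Algorithm 1 to a share rule in which an annotator seldom wins at a high cost per unit of quality.

**Theorem 3** *In every market of spread at most $\kappa$, $\mathsf D\le(64n+16\log_2\kappa)\,\mathsf B$.*

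**Proof:** By Lemma 2(a), consider a finite market with positive probabilities and costs. Let $V$ be the value of the linear program

$$\min\ \sum_i\int\alpha_i\,d\mu_i+\mathbb E\sum_iw_i\frac{c(q_i)}{q_i}\qquad\text{s.t. (5)},$$

over share rules $w$ and nonnegative non-increasing functions $\alpha_i$. By (5) and $\mu_i\ge cf_i$, the second term is at most the first. Every feasible WME rule gives a feasible point, so $V\le2\mathsf B$.

Fix an optimal $(w,\alpha)$ and optimal multipliers $f_i(t)\lambda_i(t)\ge0$ for (5). Define the scores $\sigma_i=c(q_i)/q_i+\lambda_i(q_i)$, and let $\sigma=\min_i\sigma_i$. The Lagrangian is $\mathbb E\sum_iw_i\sigma_i$ plus a linear function of $\alpha$. Since $\alpha$ ranges over a cone, that linear function has minimum zero. Duality therefore gives $V=\mathbb E\sigma$, and $w_i>0$ only when $\sigma_i=\sigma$. In particular,

$$W_i(t)\le\mathbb P\big(\sigma_j\ge c(t)/t\ \text{ for all }j\ne i\big). \tag{8}$$

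Call a type $t$ **steep** if some type $t'<t$ satisfies $c(t')<\frac12c(t)\sqrt{t'/t}$, and **flat** otherwise. In each dyadic interval $[2^k,2^{k+1})$, form one group of steep types and one of flat types, discarding empty groups. Let $\ell_\Gamma$ and $u_\Gamma<2\ell_\Gamma$ be the least and greatest types of a group $\Gamma$. Apply Algorithm 1 to $w$. By (4),

$$\hat\alpha_i(q)\le\sum_{\Gamma:\ u_\Gamma\ge q}\frac1{\ell_\Gamma}\max_{t\in\Gamma,\ t\ge q}W_i(t). \tag{9}$$

We bound the integral of each term against $\mu_i$, dropping the subscript on $\ell$ and $u$.

*Steep groups.* Let $t'$ witness that $\ell$ is steep. Then $c(t')<c(\ell)/2$, so $\mu_i([1,\ell])\le2\mu_i((t',\ell])$. The bound on the spread also gives $t'>4\ell/\kappa^2$. By (5), the term in (9) is at most $2\alpha_i(\max(q,\ell))$. Its integral is thus at most

$$2\alpha_i(\ell)\mu_i([1,\ell])+2\int_{(\ell,u]}\alpha_i\,d\mu_i\ \le\ 4\int_{(t',u]}\alpha_i\,d\mu_i.$$

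A given type $q$ lies in $(t',u]$ only if $q/2<2^k<q\kappa^2/4$. This holds for at most $2\log_2\kappa$ integers $k$. So the steep groups of all annotators together contribute at most $8V\log_2\kappa$.

*Flat groups.* Put $z_\Gamma=c(u)/(2u)$. Since $u$ is flat, every type $t\le u$ has $c(t)/t\ge c(u)/(2\sqrt{tu})\ge z_\Gamma$. Hence $F_i(u)\le\mathbb P(\sigma_i\ge z_\Gamma)$. By (8) and independence, the integral of the term in (9) is at most

$$\frac{c(u)F_i(u)}{\ell}\,\mathbb P(\sigma_j\ge z_\Gamma\ \text{ for all }j\ne i)\ \le\ 4z_\Gamma\,\mathbb P(\sigma\ge z_\Gamma). \tag{10}$$

Suppose a flat group $\Gamma'$ lies $d\ge1$ dyadic intervals above $\Gamma$. Flatness of $u_{\Gamma'}$ gives

$$z_{\Gamma'}\le2z_\Gamma\sqrt{u_\Gamma/u_{\Gamma'}}\le2\cdot2^{(1-d)/2}z_\Gamma.$$

Apply this with $\Gamma$ the lowest flat group satisfying $z_\Gamma\le\sigma$, if there is one. We obtain

$$\sum_{\Gamma\text{ flat}:\ z_\Gamma\le\sigma}z_\Gamma\le\sigma\Big(1+2\sum_{d\ge1}2^{(1-d)/2}\Big)\le8\sigma.$$

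So the bounds (10) sum to at most $32\,\mathbb E\sigma=32V$ for each annotator. Altogether $\mathsf D\le(32n+8\log_2\kappa)V$, and $V\le2\mathsf B$. Q.E.D.

Both terms in Theorem 3 are necessary, even for identical priors.

**Theorem 4** *Let $2\le\nu\le n$ and $K\ge2\nu$ be integers with $2^K<R$.*

*(a) For every $\kappa>1$, some market of spread at most $\kappa$ has $\mathsf D/\mathsf B>\nu/128$. Its priors are identical if $\nu=n$.*

*(b) If $\nu=n$ and $\kappa>2^{K+n}$, some market with identical priors and spread at most $\kappa$ has $\mathsf D/\mathsf B>K/1024$.*

**Proof:** We construct finite markets on the types $1,2,4,\dots,2^K$ and apply Lemma 2(b). Let $\zeta=2^{-1/(\nu-1)}$. Bernoulli's inequality and $(1-1/\nu)^{\nu-1}\le1/2$ give

$$\frac1{2(\nu-1)}\le1-\zeta\le\frac1\nu.$$

Let $G$ be the law on $\{2,4,\dots,2^K\}$ under which $q\le2^k$ has probability $G_k=\zeta^{K-k}$. Thus $G_k^{\nu-1}=2^{k-K}$. Let $\mathbb P_G$ and $\mathbb E_G$ refer to the profile in which $\nu$ **active** annotators draw from $G$ and the rest have quality $2$.

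Fix $\nu\le k\le K$. For every annotator,

$$\mathbb E_G[q_i\mid q_i\le2^k]\le2+(1-\zeta)2^{k+1}\le2^{k+2}/\nu. \tag{11}$$

Let $T_k$ be the event that the largest quality is $2^k$ and exactly two annotators attain it. Then

$$\mathbb P_G(T_k)=G_k^\nu\binom\nu2(1-\zeta)^2\zeta^{\nu-2}\ge G_k2^{k-K}/16.$$

For every $i$, the event $A_{ik}=\{q_i\le\max_{j\ne i}q_j=2^k\}$ contains $T_k$. So any feasible WM rule satisfies $\mathbb P_G(T_k)\le\sum_i\mathbb E_G[q_ia_i\mathbf 1_{A_{ik}}]$. Given $q_{-i}$ and $q_i\le2^k$, the variables $q_i$ and $a_i$ have nonpositive covariance, by WM. With (11), this yields

$$\sum_i\mathbb E_G[a_i\mathbf 1_{A_{ik}}]\ge\nu G_k2^{-K}/64\qquad(\nu\le k\le K). \tag{12}$$

(a) Use the prior $\mathbb P_G$ and give every type cost $1$, so that $\Pi(a)=\sum_i\mathbb E_Ga_i$. For fixed $i$, the events $A_{ik}$ are disjoint. We have $G_k\ge1/2$ for the top $\nu$ values of $k$, and $G_K=1$. Summing (12) gives $\mathsf D>\nu^22^{-K}/128$.

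For a Bayesian rule, buy $1/q_i$ units from each active annotator of largest quality among the active ones. Buy one unit from anyone who reports the null type $1$. An active annotator of quality $2^k$, $k\ge1$, has expected allocation $G_k^{\nu-1}/2^k=2^{-K}$. The rule is feasible and WME, so $\mathsf B\le\nu2^{-K}$.

(b) Let each annotator have quality $1$ with probability $1/2$, and draw from $G$ otherwise. Set $c(1)=2^{-K-n}$, and give all other types cost $1$.

For a Bayesian rule, buy one unit from every annotator of quality $1$. If there is none, buy $1/q_i$ units from each annotator of largest quality. The expected allocation is $1$ at quality $1$ and $2^{1-n-K}$ elsewhere. Hence $\mathsf B\le n(2^{-K-n-1}+2^{1-n-K})<4n2^{-n-K}$.

For a feasible WM rule, monotonicity gives

$$\mathbb E_G[a_i\mathbf 1_{A_{ik}}]\le G_k\,\mathbb E_G\Big[a_i(2,q_{-i})\,\mathbf 1\big(\max_{j\ne i}q_j=2^k\big)\Big].$$

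Divide (12) by $G_k$ and sum over its at least $K/2$ values of $k$. We get $\sum_i\mathbb E_Ga_i(2,q_{-i})\ge Kn2^{-K}/128$. Finally, $\alpha_i(2)\ge2^{1-n}\mathbb E_Ga_i(2,q_{-i})$, and $\mu_i(2)\ge1/4$ by (3). Therefore $\mathsf D\ge Kn2^{-n-K}/256$. Q.E.D.

**Corollary 1** *For all $n\ge2$, $R>1$ and $\kappa>1$, the supremum of $\mathsf D/\mathsf B$ over markets of spread at most $\kappa$ is $\Theta(\min\{1+\ln R,\ n+\ln\kappa\})$, with absolute constants.*

**Proof:** Theorems 1 and 3 give the upper bound. Let $x=\min\{\log_2R,\ n+\log_2\kappa\}$. Since $\mathsf D\ge\mathsf B$, we may assume $x\ge16$. If $n\ge x/8$, use Theorem 4(a) with $\nu=\lfloor x/8\rfloor$ and $K=2\nu$. Otherwise $\log_2\kappa>7x/8$, and Theorem 4(b) applies with $K=\lfloor x/2\rfloor$. Q.E.D.

### 3.6 Consequences for PAC Learning

We first return to the exact setting of [Garg et al., 2012], where quality is not bounded away from zero.

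**Corollary 2** *With noise rates in $[0,1/3]$ and $\psi=\psi_{\rm MDA}$, the ratio $\mathsf D/\mathsf B$ is unbounded over markets with two identically distributed annotators.*

**Proof:** Given $K\ge4$, choose $I\subset(0,1/3)$ with $R>2^K$, and take the finite market of Theorem 4(b) with $n=2$. Repeat the construction of Lemma 2(b) with two changes. Extend the first and last cells to the ends of $[0,1/3]$, and give $U$ a density proportional to $\psi_{\rm MDA}$ on $[0,1/3]$.

The lower bound on $\mathsf D^\tau$ is unaffected, since it uses feasibility only on $I^2$. In the Bayesian rule, add $\mathbf 1(q_j<1)/q_j$ to $a_i$, where $j$ is the other annotator. This term does not depend on $i$'s report and has expectation $O(\tau)$. It restores feasibility when some quality is below $1$, because $q_j\le q_i$ and $q_j<1$ then imply $q_ia_i\ge1$. So the ratio exceeds $K/1024$ for small $\tau$. Q.E.D.

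The gap is not caused by a loose sample complexity bound. Let $\mathsf B_\delta$ and $\mathsf D_\delta$ be the optimal costs of BIC and DSIC mechanisms that buy a learnable integer plan at every profile.

**Theorem 5** *For fixed $N$, $\epsilon$, $I$ and $n\ge2$,*

$$\sup_{\text{markets}}\ \lim_{\delta\to0}\frac{\mathsf D_\delta}{\mathsf B_\delta}=1+\ln\frac{\psi^*(\eta_-)}{\psi^*(\eta_+)}.$$

**Proof:** Fix a market, and define $\mathsf B$ and $\mathsf D$ using $\psi^*$. By Lemma 1, a rule that always buys learnable plans becomes feasible after scaling by $1+o(1)$. Conversely, the remark on integrality turns a feasible rule into one that buys learnable integer plans, at an additive cost independent of $\delta$. Both steps preserve WM and WME. Hence $\mathsf D_\delta/\mathsf B_\delta\to\mathsf D/\mathsf B$, and Theorem 2 applies. Q.E.D.

For $I=[0,1/3]$, convexity of $-\ln(1-x)$ gives $\psi^*(0)/\psi^*(1/3)\ge9+6\sqrt2$, so this ratio exceeds $3.86$. For $I=[0,\eta_+]$ with $\eta_+\to1/2$, it equals $2\ln\frac1{1-2\eta_+}+O(1)$.

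## 4 Conclusion

The near optimality of dominant strategy auctions stated by [Garg et al., 2012] does not extend to general markets. The best possible guarantee is $1+\ln R$, and it is $R$ for single-winner auctions. With bounded cost spread, the best guarantee for DSIC auctions has order $\min\{1+\ln R,\ n+\ln\kappa\}$. As in the original model, these results concern mechanisms whose allocations and payments depend only on the bids. Two questions remain open: (1) the exact worst-case ratio for identical priors, and (2) whether the guarantee of Algorithm 1 can be achieved in time polynomial in $n$, since our rearrangement works on the full set of profiles.
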